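\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}
\title{Beyond $1-1/e$: selection of prototypes\\ using Euclidean optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study SPOT, the problem of choosing $k$ prototypes that maximize an optimal transport (OT) similarity to a target dataset. Its known guarantee, $1-1/e$, is the best possible constant for arbitrary similarities. We show that Euclidean ground costs allow more, and we determine how much more. Let $\theta\in(0,1]$ be the optimum divided by the offset that turns costs into similarities. One deterministic polynomial-time algorithm has ratio $1-1/e+e^{-O(1/\theta)}$, whatever the dimension, the budget and the size of the data. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is optimal up to the constant in the exponent. In dimension $d$, the same algorithm exceeds $1-1/e$ by $\Omega(d^{-1/2})$. When $d\le(\ln k)/\delta$ it exceeds $1-1/e$ by $\sqrt\delta$ up to logarithmic factors in $1/\delta$, which is again optimal. The algorithmic bounds extend to every nonnegative similarity matrix, through its rank and its factorization norm.
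\end{abstract}

\section{Introduction}
A few well-chosen examples let a person inspect a dataset that is too large to read. Gurumoorthy, Jawanpuria and Mishra \cite{GJM21} cast the choice of $k$ such prototypes as an optimal transport problem, called SPOT. They convert a ground cost $C$ into a similarity $S=\beta-C$ and maximize the similarity transported from the prototypes to the target. Their main theorem concerns SPOTgreedy, which adds $s$ prototypes at a time. It gives the ratio $1-e^{-1/\alpha}$ for an instance-dependent $\alpha\in[1,s]$, and so at best
\[
\rho:=1-1/e .
\]

For arbitrary $S$, no larger constant is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$ \cite{Fei98}. The known additive improvements of order $1/k$ \cite{CFN77} and $k/m$ \cite{FSS24}, for $m$ source points, vanish when $1\ll k\ll m$. However, the usual ground costs in OT are not arbitrary. They are the Euclidean distance and its square.

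In this paper, we ask what this geometry is worth. The answer depends on the normalized optimum $\theta=\mathrm{OPT}/\beta$ and on the dimension $d$. We prove the following.
\begin{itemize}
\item A deterministic polynomial-time algorithm, SPOTbundle, has ratio $\rho+e^{-O(1/\theta)}$ for Euclidean costs. For every fixed $\theta>0$, this is a constant larger than $\rho$ in all dimensions. SPOTgreedy has no such guarantee.
\item The same algorithm has ratio $\rho+\Omega(d^{-1/2})$, and ratio $\rho+\Omega(\sqrt{\delta/\ln(2/\delta)})$ for $\delta=\min\{1,(\ln k)/d\}$. Both bounds hold for every SPOT instance if $d$ is replaced by the rank of $S$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the gains cannot exceed $e^{-\Omega(1/\theta)}$ and $O(\sqrt\delta\ln(2/\delta))$. In particular, the approximation threshold is $\rho+e^{-\Theta(1/\theta)}$ as $\theta\to0$.
\end{itemize}
These results concern the approximation ratio. SPOTbundle solves a linear program and is slower than SPOTgreedy. Our constants are small and unoptimized, and we report no experiments.

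Section~\ref{sec:background} fixes notation and lists the results we use. Section~\ref{sec:framework} presents the algorithm and the theorems. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\section{Background}\label{sec:background}
\subsection{Optimal transport and prototype selection}
We are given source points $x_1,\dots,x_m$, target points $y_1,\dots,y_n$ with weights $q_j>0$ summing to one, and a budget $k\ge2$. The similarity matrix is $S_{ij}=\beta-C_{ij}$, where $\beta\ge\max_{ij}C_{ij}$ and $S\neq0$. The score of $P\subseteq[m]$ is the largest value of $\inner{S,\gamma}$ over transport plans $\gamma$ whose source marginal is supported on $P$ and whose target marginal is $q$. As shown in \cite{GJM21}, it equals
\[
f(P)=\sum_j q_j\max_{i\in P}S_{ij}.
\]
Let $P^*$ maximize $f$ subject to $|P|\le k$. We call the instance \emph{Euclidean} if all points lie in $\R^d$ and $C_{ij}=\|x_i-y_j\|_2^p$ for some $p\in[1,2]$. We then write $\theta=f(P^*)/\beta$.

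\subsection{Results used in the proofs}
The symbols $O$, $\Omega$, $\lesssim$ and $\gtrsim$ hide absolute constants. We use the following known facts.
\begin{enumerate}
\item[(F1)] \emph{Perturbed identity matrices} \cite{Alo09}. Suppose a real $t\times t$ matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\zeta$ in absolute value, where $t^{-1/2}\le\zeta<1/4$. Then its rank is $\Omega\big(\ln t/(\zeta^2\ln(1/\zeta))\big)$.
\item[(F2)] \emph{Label Cover} \cite{ALMSS98,Raz98,Fei98}. An instance is a biregular bipartite graph with a map $\pi_{ub}:\Sigma\to\Sigma'$ on each edge $(u,b)$. A labeling satisfies the edge if $\pi_{ub}$ sends the label of $u$ to that of $b$. For every $\zeta>0$ there are finite alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\zeta$ fraction of the edges.
\item[(F3)] \emph{Uniform deviations} \cite{LT91}. Let $\mathcal F$ be a finite class of $[-1,1]$-valued functions on a finite set $\mathcal X$, and let $\xi(x)$, $x\in\mathcal X$, be independent Bernoulli variables of mean $\pi$. Symmetrization, the contraction principle and the subgaussian maximal inequality give
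\[
\E\sup_{\phi\in\conv(\pm\mathcal F)}\big|\avg\,(\xi-\pi)\phi_+\big|\lesssim\sqrt{\ln(2|\mathcal F|)/|\mathcal X|},
\]
where $\avg$ is the uniform average and $\phi_+=\max\{\phi,0\}$.
\item[(F4)] \emph{Dimension reduction} \cite{JL84}. With probability at least $0.99$, a random linear map into $O(\zeta^{-2}\ln t)$ dimensions preserves all squared distances among $t$ given points within a factor $1\pm\zeta$.
\item[(F5)] \emph{Bernstein's inequality.} Every polynomial $g$ of degree at most $\ell$ has $|g'(0)|\le2\ell\max_{|\sigma|\le1/2}|g(\sigma)|$.
\end{enumerate}

\section{SPOTbundle framework}\label{sec:framework}
\subsection{Relaxed problem formulation}
We allow source $i$ to be selected to the extent $z_i\ge0$:
\begin{equation}\label{eq:lp}
V=\max\Big\{\inner{S,\gamma}:\ \gamma^\top\one=q,\quad 0\le\gamma_{ij}\le z_iq_j,\quad\textstyle\sum_iz_i=k\Big\}.
\end{equation}
Clearly $V\ge f(P^*)$. All our guarantees are invariant under scaling, so in the algorithm and its analysis we rescale $S$ to make $V=k$.

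\subsection{Reduced representation of the relaxed solution}
Fix an optimal $(z,\gamma)$. For each $i$, cut the interval $(0,z_i]$ at the points $\gamma_{ij}/q_j$. We call the nonempty pieces \emph{cells}. Let $\mathcal A$ be the set of cells, and let $\mu$ measure their length. For a cell $a$ of source $i$, write $S_{aj}=S_{ij}$ and
\[
J_a=\{j:a\subseteq(0,\gamma_{ij}/q_j]\},\qquad \mathcal A_j=\{a:j\in J_a\},\qquad u_a=\sum_{j\in J_a}q_jS_{aj}.
\]
There are at most $m(n+1)$ cells. Moreover $\mu(\mathcal A)=k$, $\mu(\mathcal A_j)=1$ and $\int u\,d\mu=V=k$.

Our analysis measures how far column $j$ is from being constant on $\mathcal A_j$ and zero elsewhere. Put $\nu_j(\tau)=\mu\{a:S_{aj}>\tau\}$ and
\[
t_j=\inf\{\tau\ge0:\nu_j(\tau)\le\tfrac12\},\qquad
\Delta_j=\int_0^\infty\min\{\nu_j(\tau),\,|1-\nu_j(\tau)|,\,1\}\,d\tau .
\]

\begin{lemma}[Structure of the relaxed solution]\label{lem:structure}
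The following hold.
\begin{enumerate}
\item[(a)] $V=\sum_jq_j\int_0^\infty\min\{1,\nu_j(\tau)\}\,d\tau$.
\item[(b)] $\sum_{j\in J_b}q_jS_{aj}\le u_b$ for all cells $a,b$.
\item[(c)] There are $E_{aj}\ge0$ with $\int E_{aj}\,d\mu(a)\le\Delta_j$ and $\big|S_{aj}-t_j\one[j\in J_a]\big|\le\Delta_j+E_{aj}$.
\end{enumerate}
\end{lemma}

Give target $j$ the weight $v_j=q_jt_j$, and write $v(J)=\sum_{j\in J}v_j$. The overlap of two cells is $K(a,b)=v(J_a\cap J_b)$. The heavy cells and the light cells are
\[
H=\{a:u_a>8\},\qquad \mathcal A'=\{a:u_a\le8,\ v(J_a)\le16\}.
\]
It is wasteful to select two cells with a large overlap, so we group such cells together.

\begin{lemma}[Bundles]\label{lem:bundles}
In polynomial time one can find disjoint sets $\mathcal B\subseteq\mathcal A'$, called bundles, each of measure at most one, such that
\[
\sum_{\mathcal B}\iint_{\mathcal B\times\mathcal B}K\ \ge\ \frac1{32}\iint_{\mathcal A'\times\mathcal A'}K^2 .
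\]
\end{lemma}

\subsection{Optimization algorithm}
Algorithm~\ref{alg} derandomizes two ways of drawing $k$ cells. The first avoids overlaps, and the second favors heavy cells. The algorithm reads only $S$, $q$ and $k$.

\begin{algorithm}[ht]
\caption{SPOTbundle}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $S$, $q$ and $k$.
\STATE Solve (\ref{eq:lp}), rescale so that $V=k$, and form the cells and the bundles.
\STATE \textbf{Stratified scheme:} lay all cells end to end on $[0,k]$, keeping each bundle contiguous. For $s=1,\dots,k$, independently draw the cell containing a uniform point of $[s-1,s]$.
\STATE \textbf{Tilted scheme:} draw $k$ independent cells from $\mu'/k$, where $\mu'=\big(1+\frac1{20}(\one_H-\mu(H)/k)\big)\mu$.
\STATE Each scheme selects the sources of its drawn cells. In each scheme, fix the draws one at a time so as to maximize the conditional expectation of $f$.
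\STATE \textbf{Return} the better of the two resulting sets.
\end{algorithmic}
\end{algorithm}

For independent draws $a_1,\dots,a_k$, the expected score is $\sum_jq_j\int_0^\infty\big(1-\prod_s\Pr[S_{a_sj}\le\tau]\big)d\tau$. Each integral is a sum of at most $m$ terms. Hence the algorithm is deterministic and runs in polynomial time on rational input, and its output scores at least the expectation of either scheme.

\begin{lemma}[Stability]\label{lem:stability}
Let $P$ be the output, and write $f(P)=(\rho+\eps)V$. Then $f(P)\ge(1-(1-1/k)^k)V$, so $\eps>0$. If $\eps\le10^{-4}$, then
\[
\sum_jq_j\Delta_j\le7\eps k,\qquad \int_Hu\,d\mu\le\frac k2,\qquad 1+\iint_{\mathcal A'\times\mathcal A'}K^2\lesssim\eps k .
\]
\end{lemma}

\textbf{Approximation guarantee for SPOTbundle.} By Lemma~\ref{lem:stability}, the algorithm is close to $\rho$ only if $S$ resembles the incidence matrix of a set system with small overlaps. We show that such a matrix must have large rank and large factorization norm.

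\begin{theorem}[Performance bounds for SPOTbundle]\label{thm:main}
There are absolute constants $c_1,c_2>0$ with the following property. Let $S$ be any nonnegative similarity matrix, and let $L$ satisfy $S\le L\le2S$ entrywise (for instance, $L=S$). Suppose $L$ has rank at most $r$, and $L_{ij}=\inner{\phi_i,\chi_j}$ with $\max_i\|\phi_i\|\cdot\max_j\|\chi_j\|\le\Gamma$. Put $\delta=\min\{1,(\ln k)/r\}$. Then SPOTbundle returns a set $P$ with $|P|\le k$ and
\[
\frac{f(P)}{f(P^*)}\ \ge\ \frac{f(P)}V\ \ge\ 1-\frac1e+c_1\max\left\{e^{-c_2\Gamma/V},\ \frac1{\sqrt r},\ \sqrt{\frac{\delta}{\ln(2/\delta)}}\right\}.
\]
\end{theorem}
The proof works with any fixed constant in place of $2$, so irrational similarities may be rounded.

\subsection{Euclidean costs as a special case}
\begin{corollary}\label{cor:euclid}
On a Euclidean instance, with $\delta=\min\{1,(\ln k)/d\}$, SPOTbundle has ratio at least
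\[
1-\frac1e+\max\left\{e^{-O(1/\theta)},\ \Omega\Big(\frac1{\sqrt d}\Big),\ \Omega\Big(\sqrt{\frac\delta{\ln(2/\delta)}}\Big)\right\}.
\]
\end{corollary}

The exponential dependence on $1/\theta$ is necessary. To show this, we first prove that coverage remains hard for a restricted kind of set system. A \emph{line} of the grid $[Q]^N$ is obtained by fixing all coordinates but one.

\begin{lemma}[Covering points by lines]\label{lem:lines}
For every fixed small $\eps>0$, a randomized polynomial-time reduction maps a SAT formula to a budget $k$, a set of $m$ lines of a grid $[Q]^N$, and a probability distribution on $n$ grid points. Here $N$ depends only on $\eps$, $Q$ is polynomially bounded, and $\ln(m+n)\lesssim\ln k$. With probability at least $0.99$:
\begin{itemize}
\item if the formula is satisfiable, at most $k$ of the given lines cover all $n$ points;
\item otherwise, any $k$ of the given lines cover weight at most $\rho+O(\eps)$.
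\end{itemize}
\end{lemma}

\begin{theorem}[Matching hardness]\label{thm:hard}
Fix $p\in[1,2]$ and a sufficiently small $\eps>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains ratio $\rho+\eps$, with probability $2/3$, on all Euclidean instances with
\[
\theta\ge\frac{c_3}{\ln(1/\eps)}\qquad\text{and}\qquad d\le c_4\,\frac{\ln^2(1/\eps)}{\eps^2}\,\ln k .
\]
Here $c_3,c_4>0$ are absolute constants.
\end{theorem}

Under the same assumption, the best polynomial-time ratio on Euclidean instances with $\theta\ge\theta_0$ is therefore $\rho+e^{-\Theta(1/\theta_0)}$ for small $\theta_0$. On instances with $d\le(\ln k)/\delta$, the best gain over $\rho$ lies between $\Omega(\sqrt{\delta/\ln(2/\delta)})$ and $O(\sqrt\delta\ln(2/\delta))$.

\begin{remark}[The term $d^{-1/2}$ is tight against the relaxation]
Let $d=k^2$, $p=2$ and $\beta=k+1$. Take the basis vectors as sources, and the indicator vectors of all $k$-subsets as equally weighted targets. Then $S$ is twice the incidence matrix, and $z_i=1/k$ gives $V=2$. Any $k$ sources miss a fraction $\binom{k^2-k}{k}/\binom{k^2}{k}\ge(1-\frac1{k-1})^k$ of the targets. Thus $f(P^*)/V\le\rho+O(d^{-1/2})$.
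\end{remark}

\begin{remark}[A new algorithm is needed]
The classical bad example for greedy selection \cite{CFN77} is Euclidean. Take a table with $k$ columns and rows $0,\dots,k$. Row $t<k$ has weight $\frac1k(1-\frac1k)^t$, row $k$ has the remaining weight, and each row's weight is spread evenly over its entries. Assign a basis vector to each row and each column. The sources are these vectors, except that of row $k$. Each entry is a target, placed at the sum of its row and column vectors. With $p=2$ and $\beta=3$, the columns give $\theta=2/3$ in dimension $2k+1$. SPOTgreedy with $s=1$ may break ties in favor of the rows. Its ratio is then $1-(1-1/k)^k=\rho+O(1/d)$, which tends to $\rho$.
\end{remark}

\section{Related works and discussion}\label{sec:related}
The function $f$ is the facility location objective, for which greedy selection has ratio $1-(1-1/k)^k$ \cite{CFN77,NWF78}. Filmus, Schwartz and Smal \cite{FSS24} give the ratio $1-(1-k/m)^{m/k}$. The better of these two expressions can be as low as $\rho+\Theta(m^{-1/2})$. Hajiaghayi, Mahdian and Mirrokni \cite{HMM26} recently found a term of the same order for metric facility location with opening costs. The rank bound in Theorem~\ref{thm:main} replaces $m$ by the rank or the dimension. For coverage, better ratios are known under bounded frequency \cite{AS04} or bounded set size \cite{BKL12}, and geometric set systems are studied in \cite{BKL12,BCM26}. Those hypotheses restrict a set system, whereas our bound in $\theta$ allows dense similarities in any dimension. Parallel and accelerated methods \cite{EN19,FLZ26} reduce the cost of approaching $\rho$ but do not exceed it for coverage.

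An algorithm that approximates the minimum transport cost within a factor $\lambda$ gives $f(P)\ge\beta-\lambda(\beta-f(P^*))$. This beats $\rho$ only when $\theta>(\lambda-1)/(\lambda-\rho)$. Even the optimal factor $1+2/e+\eps$ announced for metric $k$-median \cite{Ope26} helps only for $\theta>2/3$. For general metrics, this barrier is real: the instances of \cite{Fei98}, encoded with distances $1$ and $3$, have $\theta=2/3$ when satisfiable. Corollary~\ref{cor:euclid} shows that Euclidean costs have no such barrier at any $\theta>0$.

Several of our tools have earlier sources. Rounding within bundles goes back to Chudak and Shmoys \cite{CS03}, and our bundles derandomize min-wise hashing \cite{Bro97}. The trace bound for the rank is classical; see \cite{Alo09}. The use of Bernstein's inequality to isolate a linear term is Pisier's \cite{Pis80}. That hypercube adjacency has small approximate factorization norm, despite its sparse structure, is exploited in \cite{HHH23}. Lemma~\ref{lem:lines} starts from Feige's partition systems \cite{Fei98}, and it uses the minimax proof of the dense model theorem \cite{Gow10,RTTV08}.

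The closest hardness work is by Cohen-Addad, Karthik and Lee \cite{CKL22}. Their Johnson Coverage Hypothesis postulates hardness $\rho+\eps$ for covering $z$-sets by $(z-1)$-sets, so that the instances embed well. Lemma~\ref{lem:lines} does not prove that hypothesis, because only some lines are available. This restriction is harmless here, since the sources are part of the input.

\section{Conclusion}\label{sec:conclusion}
Euclidean ground costs allow prototypes to be selected with a better ratio than $1-1/e$. A single deterministic algorithm achieves the right gain in terms of the normalized optimum, up to the constant in the exponent. It also achieves the right gain in terms of $\delta=(\ln k)/d$, up to logarithmic factors in $1/\delta$.

\textbf{Future works}: Two questions remain open here.
\begin{itemize}
\item Our bounds in $\delta$ differ by a factor $\ln^{3/2}(2/\delta)$, and the term $d^{-1/2}$ is shown tight only against (\ref{eq:lp}). What is the exact dependence on the dimension?
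\item Can the same gains be obtained at the cost of SPOTgreedy, without solving a linear program?
\end{itemize}

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:structure}}
If $a\in\mathcal A_j$ and $b\notin\mathcal A_j$, then $S_{aj}\ge S_{bj}$. Otherwise, moving a little of column $j$ of $\gamma$ from the source of $a$ to that of $b$ would improve (\ref{eq:lp}). So each level set $\{a:S_{aj}>\tau\}$ contains $\mathcal A_j$ or is contained in it. Integrating over $\tau$ gives (a).

Reassigning cell $b$, with its measure and its targets $J_b$, to the source of $a$ gives a feasible solution of (\ref{eq:lp}). The value changes by $\mu(b)(\sum_{j\in J_b}q_jS_{aj}-u_b)$. This proves (b).

For (c), write
\[
S_{aj}-t_j\one[j\in J_a]=\int_0^\infty\big(\one[S_{aj}>\tau]-\one[\tau<t_j]\one[j\in J_a]\big)\,d\tau .
\]
The levels with $\nu_j(\tau)>2$ have total length at most $\Delta_j$. Let $E_{aj}$ be the integral of the absolute value of the integrand over the other levels. At such a level $\tau<t_j$, we have $1/2<\nu_j\le2$, and by nestedness the absolute value has $\mu$-integral $|1-\nu_j|$. At a level $\tau\ge t_j$, it has $\mu$-integral $\nu_j\le1/2$. In both cases this is the integrand of $\Delta_j$. \qed

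\subsection{Proof of Lemma~\ref{lem:bundles}}
Start with $U=\mathcal A'$, and put $\Phi(U)=\iint_{U\times U}K^2$. Since $v(J_a\cup J_b)\le32$ for light cells,
\begin{align*}
\sum_jv_j\iint_{(U\cap\mathcal A_j)^2}K&=\Phi(U),\\
\sum_jv_j\big(\Phi(U)-\Phi(U\setminus\mathcal A_j)\big)&=\iint_{U\times U}K(a,b)^2\,v(J_a\cup J_b)\le32\,\Phi(U).
\end{align*}
Targets with $U\cap\mathcal A_j=\emptyset$ contribute to neither sum. So while $\Phi(U)>0$, some $j$ gives a nonempty $\mathcal B=U\cap\mathcal A_j$ with $\iint_{\mathcal B\times\mathcal B}K\ge(\Phi(U)-\Phi(U\setminus\mathcal B))/32$. Make $\mathcal B$ a bundle and remove it from $U$. After at most $n$ steps $\Phi(U)=0$, and the inequalities telescope. \qed

\subsection{Proof of Lemma~\ref{lem:stability}}
Suppose a set of cells has measure $\nu$, of which $\nu^{(s)}$ lies in $[s-1,s]$. The stratified scheme hits it with probability
\[
1-\prod_s(1-\nu^{(s)})\ \ge\ 1-(1-\nu/k)^k\ \ge\ \big(1-(1-1/k)^k\big)\min\{1,\nu\}.
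\]
Applying this to the level sets and using Lemma~\ref{lem:structure}(a) proves the first assertion.

\emph{First inequality.} The hitting probability is also at least $1-e^{-\nu}$, and
\[
1-e^{-\nu}\ge\rho\min\{1,\nu\}+\tfrac17\min\{\nu,|1-\nu|,1\}.
\]
Indeed, this holds at $\nu=0,\frac12,1,2$. The left side is concave and increasing, while the right side is linear between these points and constant afterwards. Integrating over the levels gives $\sum_jq_j\Delta_j\le7\eps k$. With Lemma~\ref{lem:structure}(c), it follows that
\begin{equation}\label{eq:uv}
\int|u_a-v(J_a)|\,d\mu\le14\eps k,\qquad\text{and hence}\qquad|v([n])-k|\le14\eps k .
\end{equation}

\emph{Second inequality.} We have $\mu(H)\le k/8$. Fix $j$ and $\tau$, and put $Z=\{a\in\mathcal A_j:S_{aj}>\tau\}$, $\nu=\mu(Z)\le1$ and $b=\mu(Z\cap H)$. Then $\mu'(Z)\ge\nu+w$, where $w=(b-\nu/8)/20$ and $|w|\le\nu/20$. The tilted scheme hits $Z$ with probability at least
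\[
1-e^{-\nu-w}\ \ge\ 1-e^{-\nu}+e^{-\nu}w-\frac{w^2}2\ \ge\ \rho\nu+\frac b{20e}-\frac\nu{160}-\frac\nu{800}.
\]
Under $\sum_jq_j\int d\tau$, the quantity $\nu$ integrates to $k$ and $b$ integrates to $\int_Hu\,d\mu$. If the latter exceeded $k/2$, then $\eps\ge\frac1{40e}-\frac1{160}-\frac1{800}>10^{-3}$, a contradiction.

\emph{Third inequality.} Let $\kappa_j$ be the sum over $s$ of the squared measure of the part of $\mathcal A_j$ lying in $[s-1,s]$. Then $1/k\le\kappa_j\le1$. Since $1-x\le e^{-x-x^2/2}$ on $[0,1]$, the stratified scheme misses $\mathcal A_j$ with probability at most $e^{-1-\kappa_j/2}\le e^{-1}-\kappa_j/9$. By Lemma~\ref{lem:structure}(c),
\[
\max_sS_{a_sj}\ \ge\ t_j\one[\mathcal A_j\text{ is hit}]-\Delta_j-\sum_sE_{a_sj},
\]
and the last sum has expectation at most $\Delta_j$. Together with (\ref{eq:uv}), this gives
\[
(\rho+\eps)k\ \ge\ \rho k-28\eps k+\tfrac19\sum_jv_j\kappa_j .
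\]
So $\sum_jv_j\kappa_j\le261\eps k$. This sum is at least $v([n])/k\ge1/2$. Also, each bundle overlaps at most two of the unit intervals, so $\kappa_j\ge\frac12\sum_{\mathcal B}\mu(\mathcal B\cap\mathcal A_j)^2$. Hence
\[
\sum_jv_j\kappa_j\ \ge\ \frac12\sum_{\mathcal B}\iint_{\mathcal B\times\mathcal B}K\ \ge\ \frac1{64}\iint_{\mathcal A'\times\mathcal A'}K^2 ,
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Write $f(P)=(\rho+\eps)V$ with $V=k$. We may assume $\eps\le10^{-4}$. By Lemma~\ref{lem:stability}, $1/k\lesssim\eps$.

\paragraph{Normalization.} Put $\eta=140\eps$ and $Y'=\{j:t_j\ge k/20,\ \Delta_j\le\eta t_j\}$. Each of the two conditions excludes $v$-weight at most $k/20$. Also $v(Y')\le2k$ by (\ref{eq:uv}). On $\mathcal A'\times Y'$ define
\[
A(a,j)=\one[j\in J_a],\qquad M(a,j)=L_{aj}/t_j,\qquad D(a,j)=E_{aj}/t_j,
\]
where $L_{aj}=L_{ij}$ for a cell $a$ of source $i$. We view these kernels as operators from $L^2(Y',v)$ to $L^2(\mathcal A',\mu)$, with the Hilbert--Schmidt inner product. Integrals over cells now range over $\mathcal A'$. Lemma~\ref{lem:structure}(c) gives
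\begin{equation}\label{eq:sandwich}
\max\{0,\,A-\eta-D\}\le M\le2(A+\eta+D),\qquad\int D(a,j)\,d\mu(a)\le\eta .
\end{equation}
The weighted row sums of $A$ are at most $16$, and its column integrals are at most $1$. So $\|A\|\le4$ by the Schur test. The kernel of $AA^*$ lies between $0$ and $K$, so $\tr(AA^*)^2\lesssim\eps k$.

A cell that is neither heavy nor light has $u_a\le|u_a-v(J_a)|$. By Lemma~\ref{lem:stability} and (\ref{eq:uv}), we get $\int_{\mathcal A'}u\,d\mu\ge k/2-14\eps k$. Therefore
\begin{equation}\label{eq:mass}
\inner{A,A}\ge\frac k2-28\eps k-\frac k{10}\ge\frac k3,\qquad
\inner{M,A}\ge\frac k3-4\eta k\ge\frac k4 .
\end{equation}

\paragraph{The factorization norm.} We have $M(a,j)=\inner{\phi_a,\chi_j/t_j}$. The nuclear norm of a product is at most the product of the Hilbert--Schmidt norms, so
\[
\|M\|_*\le\sqrt k\cdot\sqrt{2k}\cdot20\Gamma/k\le30\Gamma .
\]
Let $B=A/4$ and $W_h=(BB^*)^hB$. The kernel of $BB^*$ is symmetric and nonnegative, with row integrals at most one. Hence $W_h$ has entries in $[0,1]$ and column integrals at most one. For $h\ge1$, since $\|B\|\le1$,
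\[
\inner{A,W_h}=4\tr(BB^*)^{h+1}\le4\tr(BB^*)^2\lesssim\eps k .
\]
By (\ref{eq:sandwich}), we conclude that $0\le\inner{M,W_h}\le2\inner{A,W_h}+8\eta k\lesssim\eps k$ for all $h\ge1$.

Let $\ell$ be the least odd integer with $\ell\ge960\Gamma/k$. For a suitable sign, the Chebyshev polynomial $T_\ell$ satisfies
\[
\pm T_\ell(x)/\ell=x+\sum_{h\ge1}b_hx^{2h+1},\qquad\sum_h|b_h|\le3^\ell .
\]
This polynomial is at most $1/\ell$ in absolute value on $[-1,1]$. The singular value decomposition of $B$ then gives $\|B+\sum_hb_hW_h\|\le1/\ell$. Using (\ref{eq:mass}),
\[
\frac k{32}\ \ge\ \frac{\|M\|_*}\ell\ \ge\ \inner{M,B}+\sum_hb_h\inner{M,W_h}\ \ge\ \frac k{16}-O(3^\ell\eps k).
\]
Hence $\eps\gtrsim3^{-\ell}\gtrsim3^{-960\Gamma/V}$.

\paragraph{The rank.} The operator $G=MA^*$ has rank at most $r$ and trace $\inner{M,A}\ge k/4$. By Lemma~\ref{lem:structure}(b), its kernel satisfies
\[
0\le G(a,b)=\sum_{j\in J_b\cap Y'}q_jL_{aj}\le2u_b\le16 .
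\]
With (\ref{eq:sandwich}), this gives $G\le2K+32\eta+\min\{16,2DA^*\}$ pointwise. Therefore $G(a,b)^2\lesssim K(a,b)^2+\eta^2+DA^*(a,b)$. Since $\iint DA^*\le2\eta k$ and $1/k\lesssim\eps$,
\[
\frac{k^2}{16}\le(\tr G)^2\le r\iint G(a,b)^2\lesssim r(\eps k+\eps^2k^2)\lesssim r\eps^2k^2 .
\]
Hence $\eps\gtrsim r^{-1/2}$.

\paragraph{Large budgets.} If $k<r$, then $\delta/\ln(2/\delta)\le2/r$, and the rank bound suffices. If $k\le640^2$, then $\eps\gtrsim1/k\gtrsim1$. Assume that neither case occurs.

Call $(a,j)$ \emph{strong} if $A(a,j)=1$ and $D(a,j)\le1/4$. Strong pairs have $M(a,j)\ge1/2$, and their $(\mu\times v)$-measure is at least $k/3-8\eta k\ge k/5$. Draw $t_0=\lceil k/320\rceil$ independent strong pairs $(a_s,j_s)$ in proportion to this measure. Each $a_s$ has density at most $80/k$ with respect to $\mu$.

For fixed $j$, the inequality $M(a,j)>4\eta$ forces $a\in\mathcal A_j$ or $D(a,j)>\eta$. Such cells have measure at most $2$. So the expected number of ordered pairs $s\ne s'$ with $M(a_s,j_{s'})>4\eta$ is at most $160t_0(t_0-1)/k\le t_0/2$. Fix an outcome with at most this many, and delete one index from each. We are left with a $t\times t$ matrix of rank at most $r$, where $t\ge k/640\ge\sqrt k$. Its diagonal entries are at least $1/2$, and its other entries lie in $[0,4\eta]$.

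Put $\zeta=\max\{4\eta,t^{-1/2}\}$. Since $k\ge r$, the rank bound gives $\zeta\lesssim\eps$. If $\zeta\ge1/4$, we are done. Otherwise (F1) yields $\zeta^2\ln(1/\zeta)\gtrsim\delta$, and so $\eps\gtrsim\zeta\gtrsim\sqrt{\delta/\ln(2/\delta)}$. \qed

\subsection{Proof of Corollary~\ref{cor:euclid}}
Scale the points so that $\beta=1$, and translate them so that $y_1=0$. Then $\|x_i\|\le1$ and $\|y_j\|\le2$. For $w\in[0,1]$ and $p\in[1,2]$, we have $1-w^p\le1-w^2\le2(1-w^p)$. So $L_{ij}=1-\|x_i-y_j\|^2$ satisfies $S\le L\le2S$. It factors through
\[
\phi_i=(1-\|x_i\|^2,\ 1,\ x_i),\qquad\chi_j=(1,\ -\|y_j\|^2,\ 2y_j).
\]
Thus we may take $r=d+2$ and $\Gamma=10\ge\sqrt{3\cdot33}$. Since $V\ge\theta$ and $\theta\le1$, Theorem~\ref{thm:main} gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:lines}}
\paragraph{Step 1: a coverage instance.} We need Feige's construction with a budget that holds only in expectation. Let $h=\lceil1/\eps\rceil$, and apply (F2) with $\zeta=h^{-7}$. Let $k_0$ be the number of left vertices, and let $U$ be the set of pairs (left vertex, label). Draw a uniform right vertex $b$, independent uniform neighbors $u_1,\dots,u_h$ of $b$, and a uniform map $\chi:\Sigma'\to[h]$. Set
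\[
T=\{(u_s,\sigma):s\in[h],\ \chi(\pi_{u_sb}(\sigma))=s\}.
\]
Then $|T|\le F:=h|\Sigma|$. A satisfying labeling gives a set $O\subseteq U$ of size $k_0$ that meets every $T$. In the unsatisfiable case, we claim that every random $Z\subseteq U$ independent of $T$ obeys
\begin{equation}\label{eq:base}
\E|Z|\le(1+\eps)k_0\quad\Longrightarrow\quad\Pr[Z\cap T=\emptyset]\ge e^{-1}-O(\eps).
\end{equation}

Let $Z_u$ be the list of labels that $Z$ gives to $u$. By biregularity, $\E|Z_{u_s}|\le1+\eps$. So with probability at least $1-2/h$, all $h$ lists have size at most $h^2$. For fixed $Z$, consider the following random labeling. Each left vertex takes a uniform label from its list. Each right vertex takes the projection of an independent uniform label from the list of a uniform neighbor. Empty lists give arbitrary labels. This labeling satisfies at most an $h^{-7}$ fraction of the edges. Hence, for $s\ne s'$, the probability that $Z_{u_s}$ and $Z_{u_{s'}}$ both have size at most $h^2$ and have intersecting projections is at most $h^4\cdot h^{-7}$.

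So with probability at least $1-3/h$, the $h$ projected lists are disjoint. In that case, over the choice of $\chi$, the set $T$ misses $Z$ with probability at least $(1-1/h)^{\sum_s|Z_{u_s}|}$. By Jensen's inequality, $\Pr[Z\cap T=\emptyset]\ge(1-1/h)^{(1+\eps)h}-3/h$. This proves (\ref{eq:base}).

\paragraph{Step 2: the grid.} Put
\[
N=\lceil F^2/\eps\rceil,\qquad\bar U=U\cup\{\bot\},\qquad\Lambda=|\bar U|,\qquad\eta=\frac{\eps}{4N\Lambda^N}.
\]
Let $\mathcal D$ be the distribution on $\bar U^N$ that places the elements of a random $T$ at distinct uniform positions and fills the other positions with $\bot$. The side length $Q\ge\max\{N,\Lambda^2\}$ is chosen in Step~3.

Give every line of $[Q]^N$ an independent uniform label from $\bar U$. The available lines are those not labeled $\bot$. A grid point whose $N$ lines carry the labels $\mathbf a=(a_1,\dots,a_N)$ receives weight $(\Lambda/Q)^N\mathcal D(\mathbf a)$. We keep the points of positive weight and normalize the weights at the end. The budget is
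\[
k=\big\lfloor(1+\eps/2)\,k_0NQ^{N-1}/\Lambda\big\rfloor .
\]
Then $m+n\le2Q^N$ and $k\ge Q^{N-3/2}$, so $\ln(m+n)\lesssim\ln k$.

\paragraph{Step 3: the labels are pseudorandom.} We identify a function on the lines of direction $l$ with a function on the grid that ignores coordinate $l$. Let $\xi_{l,a}$ be the indicator of the lines of direction $l$ labeled $a$. Let $\mathcal F_l$ consist of the products $\prod_{l'\ne l}\phi_{l'}$ in which $\phi_{l'}$ is $\{0,1\}$-valued and ignores coordinates $l$ and $l'$. The corresponding products of $[0,1]$-valued functions lie in $\conv\mathcal F_l$.

There are $Q^{N-1}$ lines in each direction, and $|\mathcal F_l|\le2^{NQ^{N-2}}$. So the bound in (F3) is $O(\sqrt{N/Q})$. Take $Q$ to be a large constant multiple of $N^3\Lambda^2/\eta^2$, rounded up. The whole construction then has polynomial size. By Markov's inequality and a union bound, with probability at least $0.99$,
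\begin{equation}\label{eq:pseudo}
\big|\avg\,(\xi_{l,a}-1/\Lambda)\phi_+\big|\le\eta\qquad\text{for all }l,\ a\in\bar U,\ \phi\in\conv(\pm\mathcal F_l).
\end{equation}
Assume this from now on. In the satisfiable case, the lines with labels in $O$ cover every point of positive weight. By (\ref{eq:pseudo}) with $\phi=1$, there are at most $k_0NQ^{N-1}(1/\Lambda+\eta)$ such lines, and hence at most $k$.

\paragraph{Step 4: soundness.} Take any set of at most $k$ available lines. Let $g_{l,a}\le\xi_{l,a}$ indicate those of direction $l$ and label $a$. By the minimax theorem and (\ref{eq:pseudo}),
\[
\min_{0\le w\le1}\ \max_{\phi\in\conv(\pm\mathcal F_l)}\avg\,(g_{l,a}-w/\Lambda)\phi
=\max_\phi\ \avg\,(g_{l,a}\phi-\phi_+/\Lambda)\le\eta,
\]
where $w$ ranges over functions on the lines of direction $l$. Let $w_{l,a}$ be a minimizer, with $w_{l,\bot}=0$. Then $\xi_{l,a}-g_{l,a}$ and $(1-w_{l,a})/\Lambda$ take values in $[0,1]$, and their averages against any $\phi\in\conv\mathcal F_l$ differ by at most $2\eta$.

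The uncovered weight is
\[
\Lambda^N\,\E_{\mathbf a\sim\mathcal D}\ \avg\prod_l(\xi_{l,a_l}-g_{l,a_l}).
\]
Replace the factors by $(1-w_{l,a_l})/\Lambda$, one at a time. When factor $l$ is replaced and coordinate $l$ is fixed, the product of the other factors lies in $\conv\mathcal F_l$. So the uncovered weight differs by at most $2N\eta\Lambda^N=\eps/2$ from
\begin{equation}\label{eq:model}
\E_{\mathbf a\sim\mathcal D}\ \avg\prod_l(1-w_{l,a_l}).
\end{equation}
For the empty set of lines we may take all $w_{l,a}=0$. This shows that the total weight is within $\eps/2$ of one.

Now define a random $Z\subseteq U$. Pick a uniform grid point $\omega$. Independently for each $a\in U$, pick a uniform direction $l(a)$, and include $a$ with probability $w_{l(a),a}(\omega)$. Testing with $\phi=1$ gives
\[
\E|Z|=\frac1N\sum_{l,a}\avg w_{l,a}\le\frac{\Lambda k}{NQ^{N-1}}+\Lambda^2\eta\le(1+\eps)k_0 .
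\]
For each $T$, its elements receive distinct directions except with probability at most $F^2/N\le\eps$. Hence (\ref{eq:model}) is within $\eps$ of $\Pr[Z\cap T=\emptyset]$. In the unsatisfiable case, (\ref{eq:base}) shows that the normalized uncovered weight is at least $e^{-1}-O(\eps)$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
We embed the instance of Lemma~\ref{lem:lines}, with lines as sources and points as targets. Write a line as a word of length $N$ with the symbol $*$ in its free coordinate. For line $i$ and point $j$, let $h_{ij}$ count the other coordinates in which they differ. Then $I_{ij}=\one[h_{ij}=0]$ is the incidence matrix.

For $|\sigma|\le1/2$, send $*$ to $e_0$ and send $s\in[Q]$ to $\sigma e_0+\sqrt{1-\sigma^2}\,e_s$, where $e_0,\dots,e_Q$ are orthonormal. Send each word to the tensor product of the images of its symbols. This gives unit vectors $x_i^\sigma,y_j^\sigma$ of polynomial dimension with
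\[
\inner{x_i^\sigma,y_j^\sigma}=\sigma^{2h_{ij}+1}.
\]

Choose $\ell=O(\ln(1/\eps))$ with $\ell\ge2$ and $2\ell\,2^{-\ell}\le\eps$. By (F5), the Hahn--Banach theorem and Carath\'eodory's theorem, there are finitely many $\sigma_t\in[-\frac12,\frac12]$ and reals $b_t$ with $\sum_t|b_t|\le2\ell$ such that $\sum_tb_tg(\sigma_t)=g'(0)$ whenever $\deg g\le\ell$. These numbers depend only on $\eps$. It follows that
\[
\sum_tb_t\sigma_t=1,\qquad\Big|\sum_tb_t\sigma_t^{2h+1}\Big|\le\eps\quad(h\ge1).
\]
Adding a term at $\sigma=0$ preserves these relations, so we may assume $\sum_t|b_t|=2\ell$. Define the unit vectors
\[
x_i=\bigoplus_t\operatorname{sign}(b_t)\sqrt{\frac{|b_t|}{2\ell}}\;x_i^{\sigma_t},\qquad
y_j=\bigoplus_t\sqrt{\frac{|b_t|}{2\ell}}\;y_j^{\sigma_t}.
\]
Then $\|x_i-y_j\|^2$ is within $\eps/\ell$ of $2-I_{ij}/\ell$. Apply (F4) with $\zeta=\eps/(8\ell)$, and round the coordinates to rationals. The error is now at most $2\eps/\ell$, and the dimension is $d\lesssim\ell^2\eps^{-2}\ln k$.

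Set $R^2=2+3\eps/\ell$, $\beta=R^p$ and $\lambda=1/(\ell R^2)$. Then $\beta>\max_{ij}C_{ij}$, and
\[
1-\|x_i-y_j\|^2/R^2=\lambda(I_{ij}+e_{ij}),\qquad\eps\le e_{ij}\le5\eps .
\]
The function $\psi(w)=1-(1-w)^{p/2}$ vanishes at $0$ and has derivative in $[\frac12,1]$ on $[0,\frac12]$. Since $S_{ij}=\beta\psi(\lambda(I_{ij}+e_{ij}))$, we obtain
\[
I_{ij}\le\frac{S_{ij}}{\beta\psi(\lambda)}\le I_{ij}+10\eps,\qquad\psi(\lambda)\ge\frac1{6\ell}.
\]
So, with probability at least $0.98$ over the reduction, the following holds. A satisfiable formula gives $f(P^*)\ge\beta\psi(\lambda)$, and hence $\theta\ge1/(6\ell)$. An unsatisfiable formula gives $f(P)\le(\rho+O(\eps))\beta\psi(\lambda)$ for every feasible $P$.

Suppose an algorithm has ratio $\rho+c\eps$ on instances with these bounds on $\theta$ and $d$, for a large absolute constant $c$. Running it within its time bound and evaluating its output decides SAT with bounded error. Rescaling $\eps$ proves the theorem. \qed

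\end{document}
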